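\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ms}{\mathrm{max}^*}
\newcommand{\msm}{\mathrm{max}^*_-}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Depth Does Not Collapse in Max*-Sum and Log-Domain Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ms$ operation is the adder of the logarithmic number system (LNS) and the smooth counterpart of the maximum used in morphological perceptrons. It was recently proved that two hidden layers of two-input max nodes, with integer hidden weights and a linear read-out, compute the maximum of any number of inputs. We show that in the same model $\ms$ nodes need exactly $\lceil\log_2 n\rceil$ hidden layers to accumulate $n$ inputs, at any width. No shallower architecture can even drive the error to zero by tuning its biases and read-out. The proof rests on Pfister's theory of sums of squares. With LNS subtraction, a fixed two-layer architecture reaches any accuracy, but for $n\ge5$ no two-layer network is exact, whatever its real weights. Finally, for arbitrary real weights and unlimited width, each further layer enlarges the set of functions computed. The lower bounds also apply to softplus networks.
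\end{abstract}

\section{Introduction}

Multipliers account for much of the cost of neural network hardware, and several node designs avoid them. Morphological perceptrons combine their inputs by a maximum. Networks in the logarithmic number system (LNS) \cite{sanyal} store logarithms, so that products become sums and sums become the $\ms$ operation of iterative decoding \cite{robertson}. Signed LNS arithmetic also needs a subtraction, written $\msm$. Table~\ref{tab:nodes} defines these operations. Chang, Hamad and Chugg \cite{chang} proved that max-sum, signed max-sum and $\ms$-sum networks have bounded slopes and so are not universal approximators. They suggested that nothing much simpler than LNS can match it.

\begin{table}[t]
\centering
\caption{Hidden layers needed to accumulate $n\ge5$ inputs with integer hidden weights and a real read-out}
\label{tab:nodes}
\begin{tabular}{c|c|c}
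Node & Output & Hidden layers\\[1ex]
\hline
\rule{0pt}{3ex}$\max$ & $\max(p,q)$ & $2$ \cite{brunck}\\[1ex]
$\ms$ & $\ln(e^p+e^q)$ & $\lceil\log_2 n\rceil$\\[1ex]
LNS & $\ln|e^p\pm e^q|$ & $\le2$ in the limit, $\ge3$ exactly
\end{tabular}
\end{table}

The slope bound disappears once activations may be added to each other and read out linearly. Wide shallow networks of this kind are universal \cite{leshno,calafiore}. The node types must then be compared by the resources they need, and the most basic resource is depth, the number of nonlinear operations performed in sequence.

For max nodes, or equivalently ReLUs, the depth question has just been settled. Hertrich et al.\ \cite{hertrich} conjectured that the maximum of $n$ inputs needs $\lceil\log_2 n\rceil$ hidden layers at any width. Haase et al.\ \cite{haase} proved this when all weights, including the read-out, are integers, and Averkov et al.\ \cite{averkov} gave logarithmic bounds for restricted denominators. The conjecture was refuted in \cite{bakaev}. Brunck et al.\ \cite{brunck} then showed that two hidden layers always suffice; see also \cite{zimmermann}. Since $\max$ is positively homogeneous, their hidden weights can be rescaled to integers, leaving fractions only in the read-out. Beyond two layers, depth in a max network can therefore save only width \cite{safran}.

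We show that $\ms$ nodes behave differently. With integer hidden weights and an unrestricted read-out, the conjectured bound $\lceil\log_2 n\rceil$ is correct for them. For an integer read-out and exact computation, this follows from \cite{haase} by letting the inputs grow. With a real read-out the same limit gives only two layers, so a different obstruction is needed. We find one in the theory of sums of squares, which to our knowledge has not been used to bound network depth. We also prove two results for arbitrary real weights.

Section~II fixes the model and states the key lemma. Section~III presents the three theorems, and Section~IV concludes. All proofs are in the appendices.

\section{Background}

A network has input $\bm x\in\R^n$ and $d$ hidden layers of any finite width. Each hidden node forms two affine combinations $p$ and $q$ of the inputs and of the activations in all earlier layers. Their coefficients are the \emph{hidden weights}. Their constant terms are the \emph{biases}, which are arbitrary real numbers and include the additive weights of a $\ms$-sum node.

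In a \emph{$\ms$ network} each node outputs
\begin{equation}
\ms(p,q)=\ln(e^p+e^q).
\end{equation}
In an \emph{LNS network} a node may instead output $\msm(p,q)=\ln|e^p-e^q|$, and we consider only inputs at which all nodes are finite. The network output is an affine combination of the inputs and activations with arbitrary real coefficients, called the \emph{read-out}. Softplus networks are $\ms$ networks, because $\ln(1+e^q)=\ms(0,q)$.

An \emph{architecture} is a choice of nodes and hidden weights, with the biases and read-out left free. It is \emph{multiplication-free} if its hidden weights are integers, so that $p$ and $q$ can be formed by adders.

Our main target is the accumulation
\begin{equation}
L_n(\bm x)=\ln(e^{x_1}+\cdots+e^{x_n}).
\end{equation}
Up to shifts of its inputs, $L_n$ is the log-domain form of a sum-product with positive operands. It is also the normalizer in a log-softmax. We write $X_i=e^{x_i}$ and $S=X_1+\cdots+X_n$, so that
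\begin{equation}\label{eq:pole}
\partial L_n/\partial x_1=X_1/S.
\end{equation}

To produce the pole in \eqref{eq:pole}, some node must be singular where $S=0$. The following lemma rules this out for shallow networks. Let $\mathcal P_0$ consist of the positive multiples of monomials in $X_1,\dots,X_n$. Let $\mathcal P_\ell$ consist of all finite products of polynomials of the form $A$ or $A+B$ with $A,B\in\mathcal P_{\ell-1}$.

\begin{lemma}\label{lem:key}
If $n>2^d$, then no polynomial in $\mathcal P_d$ is divisible by $S$.
\end{lemma}

The lemma places no limit on the degree or the number of factors. The idea is to treat each $X_i$ as a square. An addition at most doubles the number of squares needed to write a polynomial. A product of sums of $2^\ell$ squares, however long, is again a sum of $2^\ell$ squares of rational functions.

\section{Depth and Approximation Capabilities}

We first treat multiplication-free $\ms$ networks, then LNS networks with two layers, and finally LNS networks of any depth.

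\subsection{Multiplication-Free Max* Network}

\begin{theorem}\label{thm:main}
If $n\le2^d$, then a multiplication-free $\ms$ network with $d$ hidden layers computes $L_n$.

If $n>2^d$, fix any multiplication-free $\ms$ architecture with $d$ hidden layers and any nonempty bounded open box $U\subset\R^n$. Then there is an $\epsilon>0$ such that, for all biases and read-outs, the output $f$ satisfies
\begin{equation}
\sup_{\bm x\in U}|f(\bm x)-L_n(\bm x)|\ge\epsilon.
\end{equation}
\end{theorem}

The binary tree thus has optimal depth, however many nodes and adders are available. A $\ms$ node with up to $2^k$ arguments can be replaced by $k$ layers of two-input nodes. Networks of such nodes therefore need exactly $\lceil(\log_2 n)/k\rceil$ layers.

The constant $\epsilon$ depends on the architecture, so the theorem does not prevent the error from shrinking as the network grows. For exact computation, Proposition~\ref{prop:odd} in Appendix~\ref{app:main} extends the bound to rational hidden weights with odd denominators.

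\subsection{Two-Layer LNS Network}

For a bias $b$, consider the two-layer network with $n+1$ nodes
\begin{equation}\label{eq:border}
F_b(\bm x)=b+\msm\Big(\sum_{i=1}^n\ms(0,x_i-b),\,0\Big).
\end{equation}
It recovers a sum as the first-order term of a product, a device used for border arithmetic circuits by Kumar \cite{kumar}.

\begin{theorem}\label{thm:lns}
For all $\bm x$ and $b$,
\begin{equation}\label{eq:bordererr}
0\le F_b(\bm x)-L_n(\bm x)\le e^{L_n(\bm x)-b}.
\end{equation}
However, if $n\ge5$, no LNS network with two hidden layers and arbitrary real weights equals $L_n$ on a nonempty open set.
\end{theorem}

By \eqref{eq:bordererr}, a single $\msm$ node lets a fixed two-layer architecture reach any accuracy on bounded sets. Without that node, Theorem~\ref{thm:main} requires $\lceil\log_2 n\rceil$ layers. The condition $n\ge5$ is sharp, since a two-layer tree computes $L_4$.

\subsection{Deep LNS Network}

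Define the single-input networks
\begin{equation}
f_0(x)=x,\qquad f_{k+1}(x)=\ms\big(0,\sqrt2\,f_k(x)\big).
\end{equation}
The network $f_k$ has $k$ hidden layers with one node each.

\begin{theorem}\label{thm:hier}
For every $d\ge0$, no LNS network with $d$ hidden layers and arbitrary real weights equals $f_{d+1}$ on a nonempty open interval.
\end{theorem}

The depth hierarchy of $\ms$ networks and of LNS networks is therefore strict at every level, even with unlimited width. The proof follows the ordering of elementary functions by Liouville and Ritt \cite{ritt}, with Ax's theorem \cite{ax} as the tool.

\subsection{Discussion}

The values of $\max(p,q)$ and $\ms(p,q)$ differ by at most $\ln 2$, yet the two-layer collapse of \cite{brunck} holds for the first operation and fails for the second. Theorems~\ref{thm:main} and~\ref{thm:lns} also support the suggestion of \cite{chang} in a setting where slopes are no obstacle: removing $\msm$ from LNS raises the depth needed for arbitrarily accurate accumulation from a constant to $\lceil\log_2 n\rceil$.

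Our results fall short of determining the depth of $L_n$ for all real weights. If the hidden weights may be irrational or have even denominators, we prove only that $n\ge5$ requires three layers. The weight $1/2$ takes square roots, which can turn a sum of squares into a single square, and the argument behind Lemma~\ref{lem:key} then breaks down. We conjecture that $\lceil\log_2 n\rceil$ layers remain necessary for exact computation.

\section{Conclusion}

Multiplication-free $\ms$ networks need exactly $\lceil\log_2 n\rceil$ hidden layers to accumulate $n$ inputs, whereas max networks in the same model need two. LNS subtraction removes this obstacle in the limit, but does not make two layers exact. With arbitrary real weights, no fixed depth suffices to compute all log-domain networks.

\appendices

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We use two theorems of Pfister \cite{pfister}, also proved in \cite[Ch.~X, XI]{lam}.
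\begin{itemize}
\item[(P1)] In a field of characteristic zero, the nonzero sums of $2^\ell$ squares form a multiplicative group, denoted $G_\ell$.
\item[(P2)] Let $t_1,\dots,t_r$ be independent variables, with $2^m\le r<2^{m+1}$. Adjoin to $\R(t_1,\dots,t_r)$ a square root of $-(t_1^2+\cdots+t_r^2)$. In the resulting field, $-1$ is not a sum of fewer than $2^m$ squares.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\Bbbk$ be the field of (P2) with $r=n-1$, and call the adjoined root $t_n$. Since $r\ge2^d$, the element $-1$ is not a sum of fewer than $2^d$ squares in $\Bbbk$. Define an $\R$-algebra homomorphism
\begin{equation}
\phi:\R[X_1,\dots,X_n]\to\Bbbk,\qquad \phi(X_i)=t_i^2.
\end{equation}
Then $\phi(S)=0$.

We show by induction that $\phi(\mathcal P_\ell)\subseteq G_\ell$ for $0\le\ell\le d$. A positive multiple of a monomial maps to a nonzero square, which settles $\ell=0$.

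Let $1\le\ell\le d$ and $A,B\in\mathcal P_{\ell-1}$. Then $\phi(A)$ and $\phi(B)$ lie in $G_{\ell-1}\subseteq G_\ell$, so $\phi(A+B)$ is a sum of $2^\ell$ squares. If it were zero, (P1) would give
\begin{equation}\label{eq:minusone}
-1=\phi(A)/\phi(B)\in G_{\ell-1},
\end{equation}
which is impossible because $2^{\ell-1}<2^d$. Hence $\phi(A+B)\in G_\ell$. By (P1), products of such factors also map into $G_\ell$.

Thus $\phi$ is nonzero on every element of $\mathcal P_d$, while it vanishes on all multiples of $S$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\le2^d$, a binary tree of $\ms$ nodes computes $L_n$. Now let $n>2^d$, and fix an architecture with activations $y_1,\dots,y_m$.

\emph{Step 1: a compact set of parameters.} We claim that
\begin{equation}\label{eq:normal}
e^{y_j}=\kappa_jR_jP_j,\qquad P_j=\lambda_jA_j+(1-\lambda_j)B_j,
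\end{equation}
with $\kappa_j>0$ and $0<\lambda_j<1$. Here $R_j$, $A_j$ and $B_j$ are formal monomials in the $X_i$ and in the polynomials $P_i$ of earlier layers. Their exponents are integers determined by the architecture, and those of $A_j$ and $B_j$ are nonnegative.

Assume this for the earlier layers. Since the hidden weights are integers, the arguments of node $j$ satisfy $e^p=\kappa'R'$ and $e^q=\kappa''R''$, with positive constants $\kappa',\kappa''$ and monomials $R',R''$ that have fixed integer exponents. Let each exponent of $R_j$ be the smaller of the corresponding exponents of $R'$ and $R''$. Then \eqref{eq:normal} holds with $A_j=R'/R_j$, $B_j=R''/R_j$, $\kappa_j=\kappa'+\kappa''$ and $\lambda_j=\kappa'/\kappa_j$.

The recursion for $P_j$ makes sense for every $\bm\lambda\in[0,1]^m$, including boundary values. It gives $P_j\in\mathcal P_\ell$ when node $j$ is in layer $\ell$. Hence
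\begin{equation}
D_{\bm\lambda}=P_1P_2\cdots P_m\in\mathcal P_d.
\end{equation}
This polynomial is positive when all $X_i>0$. Its coefficients are continuous in $\bm\lambda$, and its degree is at most a number $\delta$ fixed by the architecture.

By \eqref{eq:normal}, every output $f$ is an affine combination of the $x_i$ and the $\ln P_j$. Since $\partial/\partial x_1=X_1\,\partial/\partial X_1$,
\begin{equation}\label{eq:deriv}
\partial f/\partial x_1=N/D_{\bm\lambda}
\end{equation}
for a real polynomial $N$ of degree at most $\delta$.

\emph{Step 2: passing to the limit.} Suppose that outputs $f_\nu$ converge uniformly to $L_n$ on $U$. Let $N_\nu$ and $\bm\lambda_\nu$ be their data in \eqref{eq:deriv}, and fix a norm on polynomials of degree at most $\delta$. After passing to a subsequence, $\bm\lambda_\nu\to\bm\lambda\in[0,1]^m$.

Suppose first that $\|N_\nu\|$ is unbounded. Along a further subsequence, $\|N_\nu\|\to\infty$ and $N_\nu/\|N_\nu\|\to\tilde N\ne0$. The functions $f_\nu/\|N_\nu\|$ then converge uniformly to zero on $U$, while their $x_1$-derivatives converge uniformly to $\tilde N/D_{\bm\lambda}$. This forces $\tilde N=0$, a contradiction.

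So $N_\nu\to N$ along a subsequence, and the derivatives \eqref{eq:deriv} converge uniformly on $U$ to $N/D_{\bm\lambda}$. By \eqref{eq:pole}, $N/D_{\bm\lambda}=X_1/S$ on $U$. Therefore
\begin{equation}
NS=X_1D_{\bm\lambda}
\end{equation}
as polynomials. The right side lies in $\mathcal P_d$, which contradicts Lemma~\ref{lem:key}.
\end{proof}

For odd denominators we also use Springer's theorem \cite[Ch.~VII]{lam}: a quadratic form with no nontrivial zero over a field of characteristic zero has none over any extension of odd degree.

\begin{proposition}\label{prop:odd}
If $n>2^d$, then no $\ms$ network with $d$ hidden layers, whose hidden weights are rational with odd denominators, computes $L_n$.
\end{proposition}

\begin{proof}
Work in the fraction field of the real analytic functions on $\R^n$, where odd roots are unique. Let $t_i=e^{x_i/2}$ and $F=\R(t_1,\dots,t_n)$. Let $K$ be generated over $F$ by $e^p$ and $e^q$ for all nodes.

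In layer order, each generator has an odd power in the field built so far. Thus $K$ is reached by adjoining $r$-th roots for odd primes $r$. For prime $r$, the polynomial $T^r-a$ is irreducible unless $a$ is already an $r$-th power. Each step therefore has degree $1$ or $r$, and $[K:F]$ is odd.

The polynomial $S=t_1^2+\cdots+t_n^2$ is irreducible over $\R$. The $S$-adic valuation on $F$ has as residue field the field $\Bbbk$ of Appendix~\ref{app:key}. Summing ramification index times residue degree over its extensions to $K$ gives $[K:F]$. Some extension $v$ therefore has odd residue degree. By Springer's theorem, $-1$ is not a sum of fewer than $2^d$ squares in the residue field of $v$.

We claim that for every activation $y$ in layer $\ell$, the element $e^y$ is a unit of $v$ with residue in $G_\ell$, and $v(\partial_1y)\ge0$. Here $\partial_1=\partial/\partial x_1$. The claim holds for the inputs, taken as layer $0$.

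Let $y=\ms(p,q)$ be in layer $\ell$. By induction and (P1), an odd power of $e^p$ is a unit with residue in $G_{\ell-1}$. That power differs from $e^p$ by a square factor, so $e^p$ is also a unit with residue in $G_{\ell-1}$. The same holds for $e^q$. As in \eqref{eq:minusone}, the two residues cannot cancel, so $e^y$ is a unit with residue in $G_\ell$. Finally,
\begin{equation}
\partial_1y=(e^p\,\partial_1p+e^q\,\partial_1q)/e^y
\end{equation}
shows that $v(\partial_1y)\ge0$.

Every output $f$ thus has $v(\partial_1f)\ge0$, whereas $v(\partial_1L_n)=v(t_1^2/S)<0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lns}}

We continue the network to complex inputs and follow its singularities, a method used by Fefferman \cite{fefferman} to identify sigmoidal networks. Write $S(\bm z)=\sum_ie^{z_i}$, and let $H\subset\C^n$ be the zero set of $S$.

\begin{lemma}\label{lem:H}
Let $n\ge5$.
\begin{enumerate}
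\item $H$ is a connected complex manifold of dimension $n-1$.
\item $H$ contains no nonempty open subset of an affine subspace of dimension at least $n-2$.
\item $H$ meets every complex affine hyperplane.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The gradient of $S$ never vanishes, so $H$ is a manifold. The coordinatewise exponential makes $H$ a covering of
\begin{equation}
\Big\{\bm X\in(\C\setminus\{0\})^n:\ \sum_iX_i=0\Big\},
\end{equation}
whose fibers are cosets of $(2\pi\ii\Z)^n$. The base is connected, being a complex vector space with finitely many hyperplanes removed. For each $i$, take a small loop in the base around a point where $X_i$ is the only zero coordinate. It lifts to a path that changes $z_i$ by $2\pi\ii$ and returns the other coordinates to their starting values. Hence $H$ is connected.

(2) If $S$ vanishes on an open subset of an affine subspace $\Lambda$, it vanishes on all of $\Lambda$. Group the coordinates $z_i$ by their linear parts on $\Lambda$. These linear parts span the dual space, so there are at least $\dim\Lambda$ groups. Exponentials with distinct linear parts are linearly independent, so each group cancels by itself and has at least two members. Thus $\dim\Lambda\le n/2<n-2$.

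(3) On a hyperplane, $z_i-z_j$ is constant for at most one pair $\{i,j\}$. On a generic line in the hyperplane, $S$ is therefore an exponential sum with at least $n-2$ distinct frequencies and nonzero coefficients. By Hadamard's factorization theorem, an entire function of order at most one with no zeros is a single exponential. So $S$ has a zero on that line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lns}]
Put $s=e^{L_n(\bm x)-b}$. Then
\begin{equation}
s\le\prod_{i=1}^n(1+e^{x_i-b})-1\le e^s-1\le se^s.
\end{equation}
Taking logarithms and adding $b$ gives \eqref{eq:bordererr}.

Now let $n\ge5$, and suppose that a two-layer LNS network equals $L_n$ on a nonempty open set.

\emph{Step 1: a normal form.} Let $\psi(h)=\ln|1-e^h|$. A node outputs $p+\ln|1\pm e^{q-p}|$. For $h\ne0$ we have
\begin{align}
\ln(1+e^h)&=\psi(2h)-\psi(h),\\
\psi(-h)&=\psi(h)-h.\label{eq:flip}
\end{align}
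Absorb constant terms and shrink the open set to a small ball. On that ball,
\begin{equation}\label{eq:two}
L_n=h_0+\sum_{j\ge1}c_j\psi(h_j),
\end{equation}
where $h_j$ is nonconstant for $j\ge1$. Each $h_j$ is an affine function plus a finite sum $\sum_ka_k\psi(l_k)$, with real $a_k$ and nonconstant real affine functions $l_k$.

\emph{Step 2: some $h_j$ is constant along $H$.} Let $\Sigma$ be the union of the complex hyperplanes $\{l_k=2\pi\ii m\}$, over all $m\in\Z$ and all $l_k$ that occur. This union is locally finite. By Lemma~\ref{lem:H}(2), $H\cap\Sigma$ is a proper analytic subset of $H$. Together with part (1), this shows that $H\setminus\Sigma$ is nonempty and connected.

Every $h_j$ continues holomorphically to the universal cover of $\C^n\setminus\Sigma$. There, differentiating \eqref{eq:two} gives the meromorphic identity
\begin{equation}
\frac{e^{z_1}}{S}=\partial_1h_0-\sum_{j\ge1}c_j\frac{e^{h_j}\,\partial_1h_j}{1-e^{h_j}}.
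\end{equation}
Fix a sheet over a small neighborhood of a point of $H\setminus\Sigma$. The left side has a pole along $H$, so $\prod_{j\ge1}(1-e^{h_j})$ vanishes on $H$ in this neighborhood. Hence one nonconstant function $h=h_j$ is constant on an open subset of $H$.

The form $dh$ is single-valued and holomorphic on $\C^n\setminus\Sigma$. By connectedness, its restriction to $H\setminus\Sigma$ vanishes identically.

\emph{Step 3: a pole that cannot cancel.} By Lemma~\ref{lem:H}(2), $h$ is not affine. Using \eqref{eq:flip}, write $h$ as an affine function plus a nonempty sum $\sum_ka_k\psi(l_k)$ with all $a_k\ne0$ and $l_k\ne\pm l_{k'}$ for $k\ne k'$. Number the terms so that $l_1$ has the longest gradient. Put $l=l_1-2\pi\ii$ and $\Pi=\{l=0\}$.

If $\Pi=\{l_k=2\pi\ii m\}$, then $l_k-2\pi\ii m=c\,l$ for some $c\ne0$. The linear parts show that $c$ is real. The imaginary parts of the constants then give $c=m$, so $l_k=m\,l_1$. By the choice of $l_1$ we get $m=\pm1$ and $k=1$. Thus $\Pi$ is a singular hyperplane of only the first term of $h$.

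By Lemma~\ref{lem:H}(2) and (3), $H\cap\Pi$ is a nonempty analytic set of pure dimension $n-2$. By part (2) again, no open subset of it lies in a second hyperplane. Local finiteness then gives a point $\bm z^*\in H\cap\Pi$ that lies on no hyperplane of $\Sigma$ other than $\Pi$. Near $\bm z^*$,
\begin{equation}
dh=a_1\frac{dl}{l}+\text{a holomorphic form}.
\end{equation}
Take a small holomorphic disc in $H$, centered at $\bm z^*$, on which $l$ is not identically zero. On this disc $dh$ has residue $a_1\mu\ne0$, where $\mu\ge1$ is the order of the zero of $l$. But the punctured disc lies in $H\setminus\Sigma$, where $dh$ restricts to zero. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:hier}}

We use Ax's theorem \cite{ax} in the following form. If $w_1,\dots,w_m$ are real analytic on an interval and are linearly independent over $\Q$ modulo constants, with $m\ge1$, then
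\begin{equation}\label{eq:ax}
\operatorname{trdeg}_{\R}\R(w_1,\dots,w_m,e^{w_1},\dots,e^{w_m})\ge m+1.
\end{equation}

Consider a single-input LNS network on an interval where all its nodes are finite, and hence analytic. Let $V_k$ be the real span of $1$, $x$ and the activations in layers $1,\dots,k$. Let $E_k$ be the field generated over $\R$ by all $w$ and $e^w$ with $w\in V_k$. If $y$ is an activation in layer $k\ge1$, then $e^y=\pm(e^p\pm e^q)\in E_{k-1}$. Differentiating and using induction on $k$ shows that
\begin{equation}\label{eq:dV}
w'\in E_{k-1}\quad\text{for all }w\in V_k.
\end{equation}

\begin{lemma}\label{lem:desc}
If $u$ is real analytic and both $e^u$ and $e^{\sqrt2u}$ lie in $E_k$, then $u\in V_k$.
\end{lemma}

\begin{proof}
Form a finite list of elements of $V_k$. Begin with $x$. Then list $p$, $q$ and $y$ for each node of layers $1,\dots,k$, in layer order. End with the finitely many elements needed to express $e^u$ and $e^{\sqrt2u}$ in $E_k$.

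Adjoin each entry $w$ and its exponential to $\R$ in this order. The first entry gives transcendence degree $2$. For every later entry, either $w$ or $e^w$ is already in the field, so the degree rises by at most one. If $w$ is a rational combination of earlier entries plus a constant, the degree does not rise at all.

Let $w_1,\dots,w_m$ be a basis over $\Q$, modulo constants, chosen from the list. The final field has transcendence degree at most $m+1$ and contains $e^u$ and $e^{\sqrt2u}$. Adjoining $u$ gives degree at most $m+2$.

By \eqref{eq:ax}, the $m+2$ functions $w_1,\dots,w_m,u,\sqrt2u$ are then dependent over $\Q$ modulo constants. So $(r+s\sqrt2)u\in V_k$ for rationals $r,s$ that are not both zero. Since $r+s\sqrt2\ne0$, we conclude that $u\in V_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
Suppose that a network with $d$ hidden layers equals $f_{d+1}$ on an interval. For $1\le k\le d$, add to its layer $k$ a node computing $f_k$. Define $V_k$ and $E_k$ for this enlarged network. Then $f_k\in V_k$ for $k\le d$, and by assumption $f_{d+1}\in V_d$.

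Let $1\le k\le d$ and suppose that $f_{k+1}\in V_k$. By \eqref{eq:dV}, both $f_{k+1}'$ and $f_k'$ lie in $E_{k-1}$. Since $f_k'>0$,
\begin{equation}
\frac{e^{\sqrt2f_k}}{1+e^{\sqrt2f_k}}=\frac{f_{k+1}'}{\sqrt2\,f_k'}\in E_{k-1},
\end{equation}
and so $e^{\sqrt2f_k}\in E_{k-1}$. Also $e^{f_k}\in E_{k-1}$, because $f_k$ is an activation in layer $k$. Lemma~\ref{lem:desc} gives $f_k\in V_{k-1}$.

Descending from $k=d$, we arrive at $f_1\in V_0$. This says that $\ln(1+e^{\sqrt2x})$ is affine on an interval, which is false.
\end{proof}

\end{document}
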